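# Revisiting efficiency in the symmetric location mixture model: Can the information bound be attained?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the weights and locations in a mixture of $k$ shifts of an unknown symmetric distribution. For $k=1$, a classical theorem provides one estimator that is efficient at every density with finite Fisher information. We show that this remains true for $k=2$ at all identifiable parameters, and that it is false for every $k\ge3$. For such $k$ and almost every value of the mixture parameters, we construct a random symmetric density at which any given estimator is almost surely inefficient. The density is strictly positive and infinitely differentiable, with exponentially small tails and bounded Fisher information. The failure occurs although the model is linear in the density, the information is nonsingular, and regular $\sqrt n$-consistent estimators exist. We also find a bound that can be attained. For every $k$, almost every parameter and every symmetric distribution, we determine the exact asymptotic minimax variance over small neighborhoods and give an explicit estimator that achieves it. The two bounds agree for all log-concave densities with finite Fisher information and for densities with a bounded score.

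## 1. Introduction

### 1.1. A brief overview

Let $X_1,\dots,X_n$ be independent with distribution function
$$F(x)=\sum_{j=1}^k\pi_j\,G(x-\mu_j),\tag{1.1}$$
where $k$ is known and $G$ is an unknown distribution, symmetric about zero. The parameter $\theta=(\pi_1,\dots,\pi_{k-1},\mu_1,\dots,\mu_k)$ ranges over the closed set $\Theta\subset\mathbb R^d$, $d=2k-1$, on which all $k$ weights are nonnegative and $\mu_1\le\dots\le\mu_k$. With $\Delta=\Delta_\theta=\sum_j\pi_j\delta_{\mu_j}$, the law of an observation is $P=\Delta\star G$. A check, as in $\check\Delta$, denotes reflection about zero.

For $k=1$, Stein (1956) suggested that ignorance of $G$ should cost nothing asymptotically. Beran (1974) and Stone (1975) confirmed this for all densities with finite Fisher information.

The mixture model was introduced by Bordes et al. (2006) and Hunter et al. (2007); see Xiang et al. (2019) for a survey. For $k=2$, Butucea and Vandekerkhove (2014) proved asymptotic normality of a Fourier estimator. Balabdaoui (2017) did the same for the Hodges–Lehmann estimator of Hunter et al. (2007), and found that its variance can be enormous. Her Remark 2.10 asks for the efficiency bound and identifies a functional equation as the obstacle. The closest efficiency results are those of Maiboroda and Sugakova (2010), who optimized within a class of estimating equations for $k=2$, and of Ma and Yao (2015), who treated a different model with one parametric component.

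### 1.2. The information bound

Suppose that $\theta$ is interior to $\Theta$ and that $G$ has an absolutely continuous density $g$ with finite Fisher information $\int g'^2/g$. Put $f=\Delta\star g$ and $\dot\ell=\nabla_\theta\log f$.

Let $\Gamma\subset L_2(P)$ be the closed linear span of the scores of all paths $t\mapsto\Delta\star G_t$, with $G_t$ symmetric, that are differentiable in quadratic mean at $P$ as $t\downarrow0$. The efficient score $\tilde\ell$ is the projection of $\dot\ell$ on $\Gamma^\perp$, and the efficient information is $I=P\tilde\ell\tilde\ell^T$. An estimator $T_n$ is *efficient* at $(\theta,g)$ if
$$\sqrt n\,(T_n-\theta)=\frac1{\sqrt n}\sum_{i=1}^nI^{-1}\tilde\ell(X_i)+o_P(1).\tag{1.2}$$
Equivalently, it is regular with limit $\mathcal N(0,I^{-1})$; see van der Vaart (1998, Lemmas 25.23 and 25.25). For centered functions, the functional equation mentioned above is
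$$Ah(t):=\sum_{j=1}^k\pi_j\{h(\mu_j+t)+h(\mu_j-t)\}=0,\qquad t\in\mathbb R.\tag{1.3}$$

### 1.3. Problem, results and limitations

One would expect (1.2) to be achievable. The model is linear in $G$, and in such models an estimated efficient score is typically unbiased, so that it only has to be consistent. See Bickel (1982), Klaassen (1987) and van der Vaart (1998, Section 25.8).

We show that this expectation is correct for $k\le2$ and wrong for every $k\ge3$. In the latter case, for almost every $\theta$, no estimator is efficient throughout a certain family of positive, uniformly smooth densities (Theorem 3.1).

Ritov and Bickel (1990) gave the standard examples of unattainable information bounds, and we borrow their idea of hiding perturbations at infinitely many scales. In their examples the rate $\sqrt n$ itself is out of reach, and smoothness removes the difficulty. Here the rate is attained locally uniformly, the densities are infinitely smooth, and the variance is what fails.

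The explanation is that, for $k\ge3$, a square integrable solution of (1.3) need not be a limit of bounded solutions. The bounded solutions define a second covariance matrix $V(\theta,G)$. For almost every $\theta$ and every symmetric $G$, we show that $V$ is attained and is the exact minimax variance over small neighborhoods (Theorems 2.2 and 2.3). Theorem 2.4 gives broad conditions for $V=I^{-1}$.

All results concern a fixed nondegenerate $\theta$ or its small neighborhoods, and say nothing about components that merge. The densities in Theorem 3.1 depend on $\theta$ and are highly multimodal. We do not know whether unimodality alone implies $V=I^{-1}$, and we do not compare $V$ with the variance of the Hodges–Lehmann estimator.

### 1.4. Organization of the paper

Section 2 presents the attainable bound and the estimator. Section 3 states the impossibility theorem and gives the construction behind it. All proofs are in Section 4.

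## 2. An attainable bound for any number of components

### 2.1. Conditions on the mixture parameters

Let $\varphi_\theta(z)=\sum_j\pi_je^{iz\mu_j}$. We call $\theta$ *nondegenerate* if its weights are positive, its locations are distinct, and the following hold.

- **(C1)** If $\theta'\in\Theta$ and $\Delta_\theta\star\check\Delta_{\theta'}$ is symmetric about zero, then $\theta'=\theta$.
- **(C2)** The functions $\varphi_\theta(z)$ and $\varphi_\theta(-z)$ have no common zero in $\mathbb C$.

Condition (C1) is the identifiability criterion of Hunter et al. (2007, Theorem 1). They conjectured that it holds almost everywhere. Since we need this fact, we include a proof.

**Proposition 2.1.** *For $k=1$ every $\theta$ is nondegenerate. For $k=2$ this holds exactly when $\mu_1<\mu_2$ and $\pi_1\notin\{0,1/2,1\}$. For $k\ge3$ it holds for Lebesgue almost every $\theta$.*

### 2.2. Deriving the bound and the estimator

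Let $\mathcal V$ be the space of odd $C^1$ functions $v$ with $v$ and $v'$ bounded. Each function
$$h_{\theta,v}(x)=\sum_j\pi_j\,v(x-\mu_j),\qquad v\in\mathcal V,$$
solves (1.3), and so has mean zero under $\Delta_\theta\star G$ for every symmetric $G$. For $c\in\mathbb R^d$, put
$$\mathcal A_c=\{h_{\theta,v}:\ v\in\mathcal V,\ -P\nabla_\theta h_{\theta,v}=c\}.$$
For nondegenerate $\theta$ these sets are nonempty by Lemma 4.1, and they are translates of the linear space $\mathcal A_0$. The element of least norm in the $L_2(P)$-closure of $\mathcal A_c$ is therefore linear in $c$. Write it as $c^T\psi$ and set $V(\theta,G)=P\psi\psi^T$, so that
$$c^TV(\theta,G)\,c=\inf_{h\in\mathcal A_c}Ph^2.\tag{2.1}$$
For $k=1$, this is a version of Huber's (1964) variational formula for the inverse Fisher information. The matrix $V$ may be singular.

Let $\mathbb P_n$ be the empirical measure, and write $h_{\theta,t}$ for $h_{\theta,v}$ with $v(x)=\sin(tx)$. Take a measurable minimizer $\bar\theta_n$ over $\Theta$ of
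$$\Big\{n\int_0^1(\mathbb P_nh_{\theta,t})^2\,dt\Big\}^{1/2}+|\theta|.$$
Enumerate the positive rationals as $t_1,t_2,\dots$, with $t_i\le i$. Put $p=\lceil\log(n+1)\rceil$, $H_\theta=(h_{\theta,t_1},\dots,h_{\theta,t_p})^T$, and
$$\hat\Sigma=\mathbb P_nH_{\bar\theta_n}H_{\bar\theta_n}^T+p^{-1}\mathrm{Id},\qquad \hat R=-\mathbb P_n\partial_\theta H_{\bar\theta_n}.$$
Our estimator is
$$\hat\theta_n=\bar\theta_n+(\hat R^T\hat\Sigma^{-1}\hat R)^{-1}\hat R^T\hat\Sigma^{-1}\,\mathbb P_nH_{\bar\theta_n},\tag{2.2}$$
with the correction omitted if the inverse does not exist. The use of many trigonometric or odd moments to gain efficiency goes back to Feuerverger and McDunnough (1981) and Newey (1988).

**Theorem 2.2.** *For every nondegenerate $\theta$ and every symmetric distribution $G$,*
$$\sqrt n(\hat\theta_n-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)+o_P(1)\ \to_d\ \mathcal N(0,V(\theta,G)).$$

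Fix $c\in\mathbb R^d$ and a bounded, continuous, nondecreasing loss $L\ge0$. Define
$$\mathcal R_{n,\delta}(T)=\sup E_{\theta',G'}L\big(\sqrt n\,|c^T(T-\theta')|\big).$$
The supremum is over $|\theta'-\theta|<\delta$ and symmetric $G'$ at Lévy distance less than $\delta$ from $G$.

**Theorem 2.3.** *Let $\theta$ be nondegenerate, let $G$ be symmetric, and let $Z\sim\mathcal N(0,c^TV(\theta,G)c)$. Then*
$$\liminf_{n\to\infty}\inf_T\mathcal R_{n,\delta}(T)\ge EL(|Z|)\quad\text{for every }\delta>0,$$
*and*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_{n,\delta}(\hat\theta_n)=EL(|Z|).$$
*If $G$ has a density, the same holds with the Hellinger distance in place of the Lévy distance.*

### 2.3. Comparison with the information bound

**Theorem 2.4.** *Let $\theta$ be nondegenerate and let $g$ be symmetric with finite Fisher information. Then $I$ is nonsingular, $\hat\theta_n$ is regular, and $V\ge I^{-1}$. Moreover, $V=I^{-1}$ and $\hat\theta_n$ is efficient in each of the following cases:*

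1. *$k\le2$;*
2. *for some $C,c>0$, we have $g(x+y)\le Ce^{c|y|}g(x)$ for all $x,y$;*
3. *for every $c>0$, there is $C_c$ such that $g(x+y)\le C_ce^{-cy}g(x)$ for all $x,y\ge0$.*

**Remark 2.5.** Case 2 includes all densities with a bounded score, such as the Laplace, logistic and Student densities. A symmetric log-concave density falls under case 2 if $-\log g$ has bounded slope, and under case 3 otherwise. Indeed, in the latter situation the slope eventually exceeds any given $c$.

Case 1 and formula (2.1) give the bound requested by Balabdaoui (2017).

## 3. Limitations of the information bound: Three or more components

### 3.1. The impossibility theorem

**Theorem 3.1.** *Let $k\ge3$ and let $\theta$ be nondegenerate. Suppose that the numbers $\mu_1-\mu_j$, $j\ge2$, are linearly independent over $\mathbb Q$, and that*
$$\rho=\frac{\pi_1(\pi_2^2+\pi_3^2-\pi_1^2)}{\pi_2(\pi_1^2+\pi_3^2-\pi_2^2)}$$
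*is defined and differs from $0$ and $\pm1$. These conditions hold for almost every $\theta$. There is a family of symmetric densities $g_\omega$, indexed by a probability space, with the following properties.*

1. *Each $g_\omega$ is strictly positive and infinitely differentiable. Uniformly in $\omega$, the Fisher information is bounded and $|g_\omega^{(s)}(t)|\le C_se^{-c|t|}$ for all $s\ge0$, with $c>0$.*
2. *For every $\omega$, the matrix $I(\theta,g_\omega)$ is nonsingular and $V(\theta,g_\omega)\ne I(\theta,g_\omega)^{-1}$.*
3. *Every estimator sequence fails to be efficient at $(\theta,g_\omega)$ for almost every $\omega$.*

Since $\Gamma$ allows all differentiable nuisance paths, the theorem does not result from a restrictive choice of submodels. Its proof also applies to any smaller nuisance tangent space.

The idea is as follows. We place very little mass along a periodic set, the *wire*, and construct an even perturbation supported there. After convolution with $\Delta$, the perturbation either cancels or falls where heavier mass, the *walls*, hides it. It decays too slowly to be added to $g$, so the information bound ignores it. However, it can be cut off at a distant place where narrow random bumps mask the cut. An estimator that works throughout the family is then forced to treat it as a nuisance direction.

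### 3.2. A lattice construction

Exchanging the labels 1 and 2 inverts $\rho$, and the construction does not use the order of the locations. We may thus assume that $\lambda:=|\rho|<1$.

Put $e_j=\mu_1-\mu_j$, so that $e_1=0$, and let $\Lambda=\bigoplus_{j\ge2}\mathbb Ze_j$. A *vertex* $u\in\Lambda$ has coordinates $u_2,\dots,u_k$ and *level* $m(u)=\lfloor u_2/3\rfloor$. We write $(a,b)$ for the *planar* vertex $ae_2+be_3$. The *cells* with index $u$, and level $m(u)$, are
$$U(u)=\{u+e_j:1\le j\le k\},\qquad D(u)=\{u-e_j:1\le j\le k\}.$$
Define a map from functions on vertices to functions on cells by
$$B\kappa(U(u))=\sum_j\pi_j\kappa(u+e_j),\qquad B\kappa(D(u))=\sum_j\pi_j\kappa(u-e_j).$$
Its transpose is
$$B^T\sigma(u)=\sum_j\pi_j\{\sigma(U(u-e_j))+\sigma(D(u+e_j))\}.$$

The wire is
$$W=\{(a,0):a\ge0\}\cup\{(a,1):a\ge0,\ a\not\equiv2\bmod3\}.$$
Let $\mathcal E$ consist of the cells
$$D(3m,0),\quad U(3m,0),\quad U(3m+1,0),\quad D(3m+1,1),\quad U(3m,1),\qquad m\ge0.\tag{3.1}$$
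The set $K$ of walls consists of the vertices of the box
$$\mathcal B=\{u:\ u_2\ge-1,\ -1\le u_3\le2,\ |u_j|\le1\text{ for }j\ge4\}$$
that belong to no cell of $\mathcal E$. A cell is *occupied* if it meets $W\cup K$. Finally, let $S=\{u:|u_j|\le4\text{ for }j\ge3\}$.

**Lemma 3.2.**

1. *Every cell outside $\mathcal E$ that meets $W$ also meets $K$.*
2. *There is a function $\kappa$ supported on $W$, with $\kappa(0)=1$ and $\kappa(u+3e_2)=\rho\kappa(u)$ for $u\in W$, such that $B\kappa(D(0))=\pi_1$ and $B\kappa=0$ on the other cells of $\mathcal E$.*
3. *There is a function $\sigma$, supported on cells with index in $S$, such that $B^T\sigma=0$ on all of $\Lambda$. It satisfies $\sigma(U(0))=1$, $\sigma(D(0))=-1$ and $|\sigma|\le C\lambda^{-m}$ on $\mathcal E$. It vanishes on all occupied cells outside $\mathcal E$.*

### 3.3. The random density

Choose $x_0$ with $2x_0\notin\Lambda$. The points $\pm(x_0+u)$, $u\in S$, are distinct and lie in finitely many cosets of $\mathbb Ze_2$. Hence the intervals $\pm(J+u)$, $u\in S$, are disjoint for a small open interval $J$ around $x_0$.

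For a function $r$ supported in $J$, a function $\alpha$ on vertices and a function $\beta$ on cells, define
$$(r\otimes\alpha)(t)=\sum_u\alpha(u)\{r(t-u)+r(-t-u)\},$$
$$(r\otimes\beta)(y)=\sum_u\{\beta(U(u))\,r(y-\mu_1-u)+\beta(D(u))\,r(\mu_1-y-u)\}.$$
Thus $U(u)$ and $D(u)$ stand for the points $\mu_1+x+u$ and $\mu_1-x-u$, with $x\in J$. A change of summation index gives
$$\Delta\star(r\otimes\alpha)=r\otimes B\alpha,\qquad A(r\otimes\beta)=r\otimes B^T\beta.\tag{3.2}$$

Let $J_0$ be the middle third of $J$. Fix $\chi\in C_c^\infty(J)$, the square of a smooth function, with $0\le\chi\le1$ and $\chi=1$ on $J_0$. Take a nonzero $q\in C_c^\infty(J_0)$ with $|q|\le1/2$, and put
$$N=\|q'\|_2,\qquad r=q'/N,\qquad \nu=r\otimes B\kappa.$$
Note that $\int r=0$ and that $N$ can be arbitrarily large.

Let $M$ run through the powers of two that are at least $M_0\ge2$. Put
$$n_M=\lceil M^6\lambda^{-2M}\rceil,\qquad \kappa_M=\kappa\,1_{\{m<M\}}.$$
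Divide $J_0$ into $M^{15}$ equal blocks, and each block into $M$ equal subintervals. In each block, choose one subinterval uniformly at random and take the affine copy of $\chi$ under which $J_0$ corresponds to that subinterval. Let $p_M$ be the sum of these bumps. Let $\xi_M$ be uniform on $\{0,1\}$. All choices are independent, and $\omega$ denotes their collection. Define
$$\begin{aligned}g_\omega={}&g_0+\chi\otimes(\lambda^m1_K)+(\chi+q)\otimes1_{\{0\}}+\varepsilon\chi\otimes\big((1+m)^{-2}\lambda^{2m}1_W\big)\\&+\sum_M\Big\{M^2\lambda^{2M}\,p_M\otimes1_{\{3Me_2\}}+\xi_Mn_M^{-1/2}\,r\otimes\kappa_M\Big\}.\end{aligned}\tag{3.3}$$
Here $g_0$ is a strictly positive even background. We take it to be a symmetrized sum of translates of $\chi$, spaced by $|J_0|$, with positive coefficients that are as small and decay as fast as we wish.

The integral of (3.3) does not depend on $\omega$. We divide both $g_\omega$ and $\nu$ by it and suppress this factor, which multiplies all the inner products below by the same constant. Let $f_\omega=\Delta\star g_\omega$.

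**Proposition 3.3.** *The quantities $q,\varepsilon,g_0,M_0$ can be chosen so that assertion 1 of Theorem 3.1 holds, $\nu/f_\omega$ is uniformly bounded, and the efficient score at $(\theta,g_\omega)$ satisfies $\int\tilde\ell\,\nu\ne0$ for every $\omega$.*

**Proposition 3.4.** *With these choices, fix all coordinates of $\omega$ except $p_M$ and $\xi_M$. Let $f^0$ and $f^1$ be the mixture densities for $\xi_M=0$ and $\xi_M=1$. For large $M$ and $n=n_M$,*
$$\Big\|E_{p_M}(f^1)^{\otimes n}-E_{p_M}(f^0+\nu/\sqrt n)^{\otimes n}\Big\|_{TV}\le CM^{-1/2},$$
*uniformly in the fixed coordinates. Here the superscript $\otimes n$ denotes the product law.*

**Remark 3.5.** For $k=2$, Balabdaoui (2017) describes the nuisance scores as the functions $(\Delta\star a)/f$ with $a$ even and $\int a=0$. The proof of Theorem 2.4 justifies this description, within $L_2(P)$. The bounded function $\nu/f_\omega$ has exactly this form, yet Proposition 3.3 shows that it does not belong to $\Gamma$.

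## 4. Proofs

### 4.1. Proofs concerning nondegeneracy

*Proof of Proposition 2.1.* The case $k=1$ is immediate. For $k=2$, condition (C1) is settled by Theorems 1 and 2 of Hunter et al. (2007). A common zero in (C2) requires both $e^{\pm iz(\mu_2-\mu_1)}$ to equal $-\pi_1/\pi_2$, which forces $\pi_1=\pi_2$.

Let $k\ge3$. Condition (C2) is unaffected by rescaling the weights, so let them vary freely. Put $Y(z)=\sum_{j\ge2}\pi_je^{iz(\mu_j-\mu_1)}$. A common zero satisfies $Y(z)=Y(-z)=-\pi_1$. Since $Y'(0)\ne0$, the first equation has only countably many solutions. With the other parameters fixed, this excludes only countably many values of $\pi_1$. Hence (C2) holds almost everywhere.

Now assume (C2) and rational independence of the $\mu_j-\mu_1$, $j\ge2$. If $\Delta_\theta\star\check\Delta_{\theta'}$ is symmetric, then
$$\varphi_\theta(z)\varphi_{\theta'}(-z)=\varphi_\theta(-z)\varphi_{\theta'}(z),$$
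so $\varphi_{\theta'}/\varphi_\theta$ is even and entire. By Ritt (1929), an entire quotient of two finite exponential sums with constant coefficients is again such a sum. Grouping its frequencies by imaginary part shows that they are real. Thus $\Delta_{\theta'}=\Delta_\theta\star\Xi$ for a finitely supported, even, complex measure $\Xi$.

Identify the group generated by the supports with a lattice in a Euclidean space. There the $\mu_j$ are the vertices of a simplex. The convex hull of the support of $\Delta_{\theta'}$ is the Minkowski sum of this simplex and the convex hull of the support of $\Xi$. A generic linear functional selects a vertex $\mu_j+s$ of this sum, and different pairs $(j,s)$ give different vertices.

There are at most $k$ vertices and every $j$ occurs, so $s=s_j$ depends only on $j$. For $i\ne j$, some generic functional is largest at $\mu_i$ and smallest at $\mu_j$. Evenness of $\Xi$ then gives $s_i=-s_j$. As $k\ge3$, all the $s_j$ vanish, so $\Xi=\delta_0$ and (C1) holds. □

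**Lemma 4.1.** *Let $\theta$ be nondegenerate and let $G$ be symmetric.*

1. *The vectors $P\nabla_\theta h_{\theta,t}$, $t\in\mathbb Q\cap(0,1)$, span $\mathbb R^d$.*
2. *A locally integrable function $u$ with $\Delta\star u=\check\Delta\star u=0$ vanishes almost everywhere.*

*Proof.* With $\hat G$ the characteristic function of $G$,
$$Ph_{\theta',t}=\hat G(t)\operatorname{Im}\{\varphi_\theta(t)\varphi_{\theta'}(-t)\}.\tag{4.1}$$
Let $c$ be orthogonal to the vectors in assertion 1, and put $Y=c^T\nabla_\theta\varphi_\theta$. Since $\hat G>0$ near zero, analytic continuation gives $Y(z)\varphi_\theta(-z)=Y(-z)\varphi_\theta(z)$. By (C2), $Y/\varphi_\theta$ is even and entire. Its order is at most one, as it is a quotient of such functions.

Outside a horizontal strip, an extreme term dominates $\varphi_\theta$, so the quotient is $O(1+|z|)$. The Phragmén–Lindelöf principle extends this bound to the strip. The quotient is therefore an even polynomial of degree at most one, and $Y(0)=0$ gives $Y=0$. Linear independence of the functions $e^{iz\mu_j}$ and $ze^{iz\mu_j}$ gives $c=0$.

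For assertion 2, we may assume by mollification that $u$ is continuous. Schwartz (1947) proved that every nonzero, closed, translation invariant subspace of $C(\mathbb R;\mathbb C)$ contains an exponential $e^{izx}$. By (C2), the space of continuous solutions contains none. □

### 4.2. Proofs for the attainable bound

*Proof of Theorem 2.2.* For later use, let the true value $(\theta_n,G_n)$ vary, with $\theta_n\to\theta$ and $G_n\to G$ weakly. Write $P^{(n)}=\Delta_{\theta_n}\star G_n$.

Uniformly in $\theta'$, the quantity $|(\mathbb P_n-P^{(n)})h_{\theta',t}|$ is at most the error of the empirical characteristic function at $t$. Its norm in $L_2(0,1)$ is thus $O_P(n^{-1/2})$, uniformly in $\theta'$. Comparing the criterion at $\bar\theta_n$ and $\theta_n$ gives
$$|\bar\theta_n|=O_P(1),\qquad \|P^{(n)}h_{\bar\theta_n,\cdot}\|_2=O_P(n^{-1/2}).$$

The maps $\theta'\mapsto P^{(n)}h_{\theta',\cdot}\in L_2(0,1)$ vanish at $\theta_n$ and have uniformly bounded second derivatives. They converge with their first derivatives, uniformly on compact sets. By (4.1), (C1) and Lemma 4.1, their limit vanishes only at $\theta$ and has an injective derivative there. On each compact set, their norms are therefore eventually at least a constant times $|\theta'-\theta_n|$. It follows that $\bar\theta_n-\theta_n=O_P(n^{-1/2})$.

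Let $\Sigma$ and $R$ be the population versions of $\hat\Sigma$ and $\hat R$ at $(\theta_n,G_n)$, and put
$$\psi_n=(R^T\Sigma^{-1}R)^{-1}R^T\Sigma^{-1}H_{\theta_n}.$$
The eigenvalues of $\Sigma$ lie in $[1/p,p+1]$. By Lemma 4.1, some fixed $d$ rows of $R$ converge to a nonsingular matrix. Also, $H_\theta$ and its first two derivatives are bounded by a power of $p$. Hence $\hat\Sigma-\Sigma$, $\hat R-R$ and $\mathbb P_nH_{\theta_n}$ are $O_P(p^Cn^{-1/2})$, and Taylor expansion in (2.2) gives
$$\sqrt n(\hat\theta_n-\theta_n)=\sqrt n\,\mathbb P_n\psi_n+O_P(p^Cn^{-1/2}),\qquad \|\psi_n\|_\infty=O(p^C).\tag{4.2}$$

The coefficient vector of $c^T\psi_n$ minimizes $a^T\Sigma a$ subject to $R^Ta=c$. Take any $h_{\theta,v}\in\mathcal A_c$. Cut off $v$ smoothly, extend it with a large period in $2\pi\mathbb N$, and take Fejér means. At each step, the function and its derivative converge boundedly and pointwise. We obtain a sine polynomial with rational frequencies for which $Ph^2$ and $P\nabla_\theta h$ are arbitrarily close to their original values.

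A small correction in the $d$ fixed rows makes its coefficient vector feasible for large $n$. This vector has fixed finite support and stays bounded, so the ridge term tends to zero. Consequently
$$\limsup_n P^{(n)}(c^T\psi_n)^2\le c^TV(\theta,G)c.\tag{4.3}$$
When the true value is fixed, $c^T\psi_n$ is thus a norm-minimizing sequence in the convex set $\mathcal A_c$. It converges to $c^T\psi$ in $L_2(P)$, and (4.2) proves the theorem. □

**Lemma 4.2.** *Let the weights be positive. If $h\in L_2(P)$ is finite everywhere and satisfies (1.3), then $h\perp\Gamma$.*

*Proof.* Let $P_t=\Delta\star G_t$ have score $s$. Along any sequence $t\downarrow0$, and for a common dominating measure, write
$$\sqrt{f_t}=\sqrt f+tb_t,\qquad b_t\to s\sqrt f/2\ \text{ in }L_2.$$
Put $O_t=\{|h|>1/t\}$ and $h_t=h1_{O_t^c}$. Then $P(O_t)=o(t^2)$, and hence also $P_t(O_t)=o(t^2)$.

We have $|Ah_t|\le2/t$, and $Ah_t(x)=0$ unless one of the points $\mu_j\pm x$ lies in $O_t$. The set of such $x$ has $G_t$-measure at most $2P_t(O_t)\sum_j\pi_j^{-1}$. Thus $P_th_t=\frac12\int Ah_t\,dG_t=o(t)$, and likewise $Ph_t=o(t)$. On the other hand,
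$$\frac{(P_t-P)h_t}{t}=2\int h_tb_t\sqrt f+\int th_tb_t^2\ \longrightarrow\ Phs,$$
because $th_t$ is bounded and tends to zero pointwise. Hence $Phs=0$. □

*Proof of Theorem 2.4.* Let $\mathcal H$ be the closure of $\{h_{\theta,v}:v\in\mathcal V\}$ in $L_2(P)$. Lemma 4.2 gives $\mathcal H\perp\Gamma$. Differentiating the identity $\int h_{\theta,v}\,(\Delta_\theta\star g)=0$ gives
$$-P\nabla_\theta h_{\theta,v}=Ph_{\theta,v}\dot\ell.$$

Let $\ell^*$ be the projection of $\dot\ell$, or equivalently of $\tilde\ell$, on $\mathcal H$. By Lemma 4.1, $I^*=P\ell^*\ell^{*T}$ is nonsingular. The closure of $\mathcal A_c$ is $\{h\in\mathcal H:Ph\dot\ell=c\}$, so
$$\psi=(I^*)^{-1}\ell^*,\qquad V=(I^*)^{-1},\qquad I^*\le I.$$
Since $\psi\perp\Gamma$ and $P\psi\dot\ell^T=\mathrm{Id}$, Le Cam's third lemma shows that $\hat\theta_n$ is regular. Moreover, $V=I^{-1}$ if and only if $\tilde\ell\in\mathcal H^d$, and then $\hat\theta_n$ is efficient.

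It suffices to show that every centered $w\perp\mathcal H$ belongs to $\Gamma$. Put $b=wf$. Orthogonality says that $\check\Delta\star b$ is even, that is,
$$\check\Delta\star b=\Delta\star\check b.\tag{4.4}$$

We use the following observation. Suppose that $a$ is even, $\int a=0$, and $\Delta\star|a|\in L_2(1/f)$. Then $(\Delta\star a)/f\in\Gamma$, because it is the difference of the scores of the two paths $g_t=(1-t\int a_\pm)g+ta_\pm$. The last condition on $a$ holds in particular if $a\in L_2(1/g)$. Membership in these spaces includes vanishing where the density vanishes.

*Case 1.* For $k=1$, take $a=b(\mu_1+\cdot)$. For $k=2$, we use the inversion of Hunter et al. (2007, equation (12)) and put
$$a(t)=\frac{\pi_1b(\mu_1+t)-\pi_2b(\mu_2-t)}{\pi_1^2-\pi_2^2}.$$
By (4.4), $a$ is even. Writing $\Delta\star a(x)=\pi_1a(x-\mu_1)+\pi_2a(\mu_2-x)$ gives $\Delta\star a=b$. In the same way,
$$\Delta\star|a|(x)\le C\{|b(x)|+|b(\mu_1+\mu_2-x)|\}.$$
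Since $f(x)$ and $f(\mu_1+\mu_2-x)$ are within constant factors of each other, the observation applies.

*Case 2.* Here $f$ and $g$ are comparable. Translations are strongly continuous on $L_2(1/g)$, and convolution is bounded from $L_1(e^{c|y|})\times L_2(1/g)$ to $L_2(1/g)$.

By Lemma 4.1(2) and the Hahn–Banach theorem, the functions $\Delta\star\eta_1+\check\Delta\star\eta_2$, with $\eta_1,\eta_2\in C_c$, are dense in $L_1(e^{c|y|})$. Taking even parts, every even $\zeta\in C_c$ is a limit of functions $\Delta\star\eta+\check\Delta\star\check\eta$. By (4.4),
$$(\Delta\star\eta+\check\Delta\star\check\eta)\star b=\Delta\star(\eta\star b+\check\eta\star\check b).$$
The last bracket is even, has integral zero and lies in $L_2(1/g)$. Hence $(\zeta\star b)/f\in\Gamma$. Letting $\zeta$ run through an approximate identity gives $w\in\Gamma$.

*Case 3.* Choose $c$ with $\sum_{j<k}(\pi_j/\pi_k)e^{-c(\mu_k-\mu_j)}<1$. Convolution with $\Delta$ is then invertible on $L_1(e^{cx})$ by a Neumann series. This space contains $b$ and $\check b$, since $f$ has all exponential moments. The solution of $\Delta\star a=b$ has the form
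$$a(t)=\sum_{y\ge0}\gamma_y\,b(t+\mu_k+y),\qquad \sum_y|\gamma_y|e^{-cy}<\infty,$$
where $y$ runs through a countable set.

By (4.4) and injectivity, $\check\Delta\star a=\check b$. Both $\Delta$ and $\check\Delta$ therefore annihilate $a-\check a$, so $a$ is even by Lemma 4.1(2). For $t,y\ge0$ we have $f(t+\mu_k+y)\le Ce^{-2cy}g(t)$, and hence
$$|a(t)|\le C\sqrt{g(t)}\sum_y|\gamma_y|e^{-cy}\,(|w|\sqrt f)(t+\mu_k+y).$$
Minkowski's inequality and evenness give $a\in L_2(1/g)$. Since $\int a=\int b=0$, we conclude that $w\in\Gamma$. □

*Proof of Theorem 2.3.* Along any sequence $(\theta_n,G_n)\to(\theta,G)$, relations (4.2) and (4.3) and Lindeberg's theorem bound the limiting risk of $\hat\theta_n$ by $EL(|Z|)$. A diagonal argument gives the upper bound.

For the lower bound, let $G_\epsilon$ be the convolution of $G$ with the Laplace density $\zeta_\epsilon$ of scale $\epsilon$. It lies in the given neighborhood when $\epsilon$ is small. Its density $g_\epsilon$ has score bounded by $1/\epsilon$, so case 2 of Theorem 2.4 applies. The proof of that case also shows that the paths $g_\epsilon(1+ta)$, with $a$ bounded, even and centered, generate $\Gamma$.

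Apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21) to these paths, with $\theta$ also varying. It bounds $\liminf_n\inf_T\mathcal R_{n,\delta}(T)$ from below by the risk of $\mathcal N(0,c^TV(\theta,G_\epsilon)c)$.

Finally, if $v$ satisfies the constraint in (2.1) under $G_\epsilon$, then $v\star\zeta_\epsilon$ satisfies it under $G$. By Jensen's inequality, the corresponding second moment is no larger. Hence $V(\theta,G_\epsilon)\ge V(\theta,G)$. □

### 4.3. Proofs for the impossibility theorem

*Proof of Lemma 3.2.* Let $\mathcal U$ be the union of the cells in $\mathcal E$. Its planar part is
$$W\cup\{(-1,0)\}\cup\{(3m,-1),(3m,2):m\ge0\}.$$
Its other vertices are, for $j\ge4$ and $m\ge0$,
$$e_j+\{(3m,0),(3m+1,0),(3m,1)\},\qquad -e_j+\{(3m,0),(3m+1,1)\}.\tag{4.5}$$
In particular, every vertex of $\mathcal B\setminus(W\cup K)=\mathcal U\setminus W$ lies on a face of $\mathcal B$.

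*Assertion 1.* A cell that meets $W$ lies in $\mathcal B$. If it avoids $K$, it therefore lies in $\mathcal U$. Its first three vertices form a triangle: two are horizontal neighbors, and the third is above the left one for a $U$ cell or below the right one for a $D$ cell.

In the planar part of $\mathcal U$, horizontal neighbors occur only in row zero and as the pairs $(3m,1),(3m+1,1)$. Completing them to triangles in $\mathcal U$ gives exactly (3.1). A cell that meets $W$ and has a nonplanar index is $D(u+e_j)$ or $U(u-e_j)$, with $u\in W$ and $j\ge4$. But the layer $+e_j$ in (4.5) contains no $D$ triangle, and the layer $-e_j$ contains no horizontal neighbors.

*Assertion 2.* Put
$$\kappa(0,1)=\pi_2\pi_3,\qquad \kappa(1,1)=-\pi_1\pi_3,\qquad \kappa(1,0)=\pi_1^2-\pi_2^2,$$
$$\kappa(0,0)=-\frac{\pi_2}{\pi_1}(\pi_1^2+\pi_3^2-\pi_2^2),\qquad \kappa(2,0)=\frac{\pi_1}{\pi_2}(\pi_2^2+\pi_3^2-\pi_1^2).$$
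Substitution gives $B\kappa=0$ on $U(0,0)$, $U(1,0)$, $D(1,1)$ and $U(0,1)$. Extend $\kappa$ to $W$ with the factor $\rho$ per level. Then
$$B\kappa(D(3,0))=\pi_1\rho\,\kappa(0,0)+\pi_2\kappa(2,0)=0.$$
Periodicity handles the other levels. Divide by $\kappa(0,0)\ne0$.

*Assertion 3.* Define $\sigma_0$ to be zero off $\mathcal E$. On the five cells (3.1), give it the values $\rho^{-m}(-1,1,1/\rho,s,s')$, where
$$s=-(\pi_2+\pi_1/\rho)/\pi_3,\qquad s'=-(\pi_3+\pi_2s)/\pi_1.$$
At $(0,0)$ and at $(2,0)$, the two terms of $B^T\sigma_0$ cancel. At $(1,0)$, $(0,1)$ and $(1,1)$, its values are
$$\pi_2+\pi_1/\rho+\pi_3s,\qquad \pi_3+\pi_2s+\pi_1s',\qquad \pi_3/\rho+\pi_1s+\pi_2s'.$$
These vanish by the definitions of $s$, $s'$ and $\rho$, respectively. Thus $B^T\sigma_0=0$ on $W$. It also vanishes on $K$, which meets no cell of $\mathcal E$.

We now modify $\sigma_0$ on unoccupied cells. Let $\tilde B$ be $B$ with its sign reversed on the $D$ cells. Direct expansion gives $B^T\tilde B=0$. It suffices to solve $\tilde Bv=\sigma_0$ on the occupied cells. We can then set $v=0$ at vertices outside those cells and take $\sigma=\tilde Bv$, whose support has indices in $S$.

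By linear algebra, the system is solvable if every finite linear relation among its left sides also holds for its right sides. So let $\beta$ be finitely supported on occupied cells, with $\tilde B^T\beta=0$. We must show that $\sum\beta\sigma_0=0$.

Identify finitely supported functions on $\Lambda$ with Laurent polynomials in $z_2,\dots,z_k$. Put
$$Q=\pi_1+\sum_{j\ge2}\pi_jz_j,\qquad \bar Q=\pi_1+\sum_{j\ge2}\pi_jz_j^{-1}.$$
The relation reads $Q\beta_U=\bar Q\beta_D$, where $\beta_U(u)=\beta(U(u))$ and $\beta_D(u)=\beta(D(u))$. Both $Q$ and $\bar Q$ are irreducible. They are not associates, because a simplex with $k\ge3$ vertices is not a translate of its reflection. Unique factorization gives $\beta_U=\bar Q\alpha$ and $\beta_D=Q\alpha$. In other words, $\beta=B\alpha$ with $\alpha$ finitely supported.

For every vertex $u$ and $j\ge2$, the cell $D(u+e_j)$ consists of $u$ and vertices with $j$th coordinate $u_j+1$. Similarly, $U(u-e_j)$ consists of $u$ and vertices with $j$th coordinate $u_j-1$.

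Suppose that the support of $\alpha$ violates an inequality defining $\mathcal B$, and take a support point $u$ with the largest violation. The corresponding outward cell is unoccupied, yet $B\alpha=\pi_j\alpha(u)\ne0$ there. This is impossible, so $\alpha$ is supported in $\mathcal B$. The same argument at a vertex of $\mathcal U\setminus W$, which lies on a face, shows that $\alpha$ vanishes there. Hence $\alpha$ is supported in $W\cup K$, and
$$\sum\beta\sigma_0=\sum\alpha\,B^T\sigma_0=0.\qquad□$$

*Proof of Proposition 3.3.* We choose $q$ first, then $\varepsilon$ and $g_0$, and then $M_0$. In this proof, $C$ depends on none of these choices, nor on $\omega$.

For $u\in W$ at level $m<M$,
$$n_M^{-1/2}|\kappa(u)|\le CM^{-3}\lambda^{M+m}\le CM^{-1}(1+m)^{-2}\lambda^{2m}.$$
The terms of (3.3) that involve $\varepsilon$ or the $\xi_M$ therefore combine, at the vertex $u$, into
$$(1+m)^{-2}\lambda^{2m}(\varepsilon\chi+a_ur),\qquad |a_u|\le C/M_0.$$
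For large $M_0$, the bracket lies between $\varepsilon\chi/2$ and $2\varepsilon\chi$, and its Fisher information is at most $C\varepsilon$. Hence $g_\omega\ge g_0>0$.

The bump term at level $M$ has Fisher information at most $CM^{33}\lambda^{2M}$, and its $s$th derivative is $O(M^{2+16s}\lambda^{2M})$. Vertices of $S$ at level $m$ lie at distance $3m|e_2|+O(1)$ from zero. This proves the derivative bounds.

Fisher information is subadditive on nonnegative functions. Thus $\tilde g=g_\omega-q\otimes1_{\{0\}}$ has Fisher information at most $C$, once $\varepsilon$, $g_0$ and $1/M_0$ are small. Since $g_\omega\ge\tilde g/2$, the Fisher information of $g_\omega$ is at most $C(1+N^2)$. This proves assertion 1 of Theorem 3.1.

By Lemma 3.2, each cell on which $B\kappa\ne0$ is $D(0)$ or contains a wall. For $x\in J_0$, the second and third terms of (3.3) contribute at least $\lambda^m/C$ to $f_\omega$ on such a cell, while $|B\kappa|\le C\lambda^m$. So $\nu/f_\omega$ is uniformly bounded. As $\|r\|_2=1$, we also get
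$$\int\nu^2/f_\omega\le C.\tag{4.6}$$

Let $J_\omega$ be the set of $x\in J_0$ at which every $p_M$ vanishes. Then $|J_0\setminus J_\omega|\le C/M_0$. Define
$$h=-\frac{q'\,1_{J_\omega}}{1+q}\otimes\sigma.$$
By (3.2), $Ah=0$. We claim that the score $\dot\ell_1$ for the location $\mu_1$ satisfies
$$\|\dot\ell_1-h\|_{L_2(f_\omega)}\le C.\tag{4.7}$$
With $\tau=1_{\{U(0)\}}-1_{\{D(0)\}}$, we have
$$\dot\ell_1=-\frac{\pi_1\tilde g'(\cdot-\mu_1)}{f_\omega}-\frac{\pi_1\,q'\otimes\tau}{f_\omega}.$$
The first term has norm at most $C$, because $f_\omega\ge\pi_1\tilde g(\cdot-\mu_1)/2$.

On $U(0)$ and $D(0)$, for $x\in J_0$,
$$f_\omega=\pi_1(1+q)+O(\varepsilon+\|g_0\|_\infty).$$
On these two cells, the norm of the difference between the second term and $h$ is therefore at most one when $\varepsilon$, $g_0$ and $1/M_0$ are small.

Elsewhere the second term vanishes, and $h$ is supported on cells of $\mathcal E$ and on unoccupied cells. On the remaining cells of $\mathcal E$, for $x\in J_\omega$,
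$$f_\omega\le C\varepsilon(1+m)^{-2}\lambda^{2m}+\Delta\star g_0,\qquad \sigma^2\le C\lambda^{-2m}.$$
On unoccupied cells with index in $S$, we have $f_\omega=\Delta\star g_0$. The remaining part of $\int h^2f_\omega$ is thus at most
$$C\|q'\|_\infty^2\Big\{\varepsilon+\int(1_J\otimes\sigma)^2\,(\Delta\star g_0)\Big\}.$$
The function $1_J\otimes\sigma$ is locally bounded, so $\varepsilon$ and $g_0$ can be chosen to make this at most one. This proves (4.7).

Lemma 4.2 now gives $h\perp\Gamma$. Projecting on $\Gamma^\perp$ in (4.7), we obtain $\|\tilde\ell_1-h\|_{L_2(f_\omega)}\le C$. The supports of $\sigma$ and $B\kappa$ share only the cell $D(0)$, so
$$\int h\nu=\frac{\pi_1}{N}\int_{J_\omega}\frac{q'^2}{1+q}\ge\frac{\pi_1N}3$$
for large $M_0$. By (4.6) and the Cauchy–Schwarz inequality,
$$\int\tilde\ell_1\nu\ge\pi_1N/3-C.$$
This is positive if $q$ was chosen with $N$ large enough. □

*Proof of Proposition 3.4.* Constants may now depend on the choices just made. For large $M$, each of $f^1$ and $f^0+\nu/\sqrt n$ is the sum of a fixed nonnegative function and $M^{15}$ independent random components, one for each block. Nonnegativity holds because $|\nu|$ is at most a constant times the contribution of the second and third terms of (3.3).

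Each random component has the same nonrandom mass, at most $CM^{-14}\lambda^{2M}$. Generate an observation by first selecting the fixed part or a block. The probability that some block is selected twice is at most
$$Cn^2M^{15}(M^{-14}\lambda^{2M})^2\le C/M.$$
Given selections without a repeated block, the observations have the same law as if a fresh bump had been drawn for each of them. Each of the two mixtures of product laws is therefore within $C/M$ of the product law of its average density.

The average densities are $\bar f=E_{p_M}f^1$ and $\bar f+n^{-1/2}\,r\otimes B(\kappa-\kappa_M)$. Now $\kappa-\kappa_M=\rho^M\kappa(\cdot-3Me_2)$. Among the cells of $\mathcal E$, the function $B(\kappa-\kappa_M)$ is thus nonzero only on $D(3M,0)$, where it equals $\pi_1\rho^M$.

Since $Ep_M\ge1/M$ on $J_0$, we have $\bar f\ge M\lambda^{2M}/C$ on that cell for $x\in J_0$. Every other cell in the support of $B(\kappa-\kappa_M)$ contains a wall and has level at least $M-1$. Hence $n$ times the squared Hellinger distance between the average densities is at most
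$$\int\frac{\{r\otimes B(\kappa-\kappa_M)\}^2}{\bar f}\le\frac CM+C\sum_{m\ge M-1}\lambda^m\le\frac{C'}M.$$
Their product laws are therefore within $CM^{-1/2}$ in total variation. □

*Proof of Theorem 3.1.* The conditions hold almost everywhere by Proposition 2.1 and the fact that $\rho$ is a nonconstant rational function of the weights. Assertion 1 is part of Proposition 3.3.

The function $r\otimes\kappa$ is even and integrable. By Fubini's theorem, $\int h\nu=0$ for every bounded solution $h$ of (1.3), and by (4.6) this extends to $\mathcal H$. Proposition 3.3 thus gives $\tilde\ell\notin\mathcal H^d$. Assertion 2 now follows from Theorem 2.4 and the criterion for equality in its proof.

For assertion 3, fix an estimator $T_n$ and a coordinate $i$. Let $a_n(\omega)$ and $b_n(\omega)$ be the probabilities of $\{T_{n,i}>\theta_i\}$ when sampling from $f_\omega$ and from $f_\omega+\nu/\sqrt n$, respectively. The latter is a density for large $n$. Both functions are measurable, since $\omega\mapsto f_\omega$ is continuous from the product topology to $L_1$.

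If $T_n$ is efficient at $(\theta,g_\omega)$, then $a_n(\omega)\to1/2$. By Le Cam's third lemma, under $f_\omega+\nu/\sqrt n$,
$$\sqrt n(T_n-\theta)\to_d\mathcal N\Big(I^{-1}\!\int\tilde\ell\,\nu,\ I^{-1}\Big).$$
The mean is nonzero by Proposition 3.3. Thus, for some $i$, the point $\omega$ belongs to one of the measurable sets
$$O_\pm=\big\{\omega:\ a_n(\omega)\to1/2,\ \ b(\omega):=\lim_nb_n(\omega)\text{ exists},\ \ \pm(b(\omega)-1/2)>0\big\}.$$
It remains to show that these sets are null.

If a set $O$ depends on finitely many coordinates of $\omega$, Proposition 3.4 gives
$$E[1_Ob_{n_M}\mid\xi_M=0]-E[1_Oa_{n_M}\mid\xi_M=1]\longrightarrow0.\tag{4.8}$$
Any measurable set can be approximated in probability by such sets, and conditioning on $\xi_M$ multiplies the error by at most two. Hence (4.8) holds for every measurable $O$. The same approximation shows that $E[Y\mid\xi_M=j]\to EY$ for every bounded measurable $Y$ and $j=0,1$.

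Take $O=O_\pm$. By dominated convergence, the left side of (4.8) tends to $E[1_{O_\pm}(b-1/2)]$. This expectation is therefore zero, and so $O_\pm$ is null. □

## References

Balabdaoui, F. (2017). Revisiting the Hodges-Lehmann estimator in a location mixture model: Is asymptotic normality good enough? *Electron. J. Stat.* **11** 4563–4595.

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* **2** 63–74.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. *Ann. Statist.* **34** 1204–1232.

Butucea, C. and Vandekerkhove, P. (2014). Semiparametric mixtures of symmetric distributions. *Scand. J. Stat.* **41** 227–239.

Feuerverger, A. and McDunnough, P. (1981). On the efficiency of empirical characteristic function procedures. *J. Roy. Statist. Soc. Ser. B* **43** 20–27.

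Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

Hunter, D. R., Wang, S. and Hettmansperger, T. P. (2007). Inference for mixtures of symmetric distributions. *Ann. Statist.* **35** 224–251.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* **15** 1548–1562.

Ma, Y. and Yao, W. (2015). Flexible estimation of a semiparametric two-component mixture model with one parametric component. *Electron. J. Stat.* **9** 444–474.

Maiboroda, R. and Sugakova, O. (2010). Estimation of Euclidean parameters of a mixture of two symmetric distributions. *Ukrainian Math. J.* **62**.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* **38** 301–339.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18** 925–938.

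Ritt, J. F. (1929). On the zeros of exponential polynomials. *Trans. Amer. Math. Soc.* **31** 680–686.

Schwartz, L. (1947). Théorie générale des fonctions moyenne-périodiques. *Ann. of Math.* **48** 857–929.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 187–195.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Xiang, S., Yao, W. and Yang, G. (2019). An overview of semiparametric extensions of finite mixture models. *Statist. Sci.* **34** 391–404.
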